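# Incremental Clustering: The Price of Finding Large Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental algorithm can refine a nice $k$-clustering by storing $2^{k-1}$ points. When every cluster holds a $\beta$ fraction of the data, a random sample of $O((\log k)/\beta)$ points is enough. We determine how far these two guarantees of Ackerman and Dasgupta can be improved for large clusters, in the model where distances are available only to stored points. For $2^{-\sqrt k}\le\beta\le 1/(2k)$, the optimal number of stored points is $\Theta(k/\beta)$ for deterministic algorithms and $\Theta((\log\log k)/\beta)$ for randomized ones, whereas $1/\beta$ centers suffice in batch. For the wider class of clusterings with large cores, we show that random sampling is optimal and that deterministic algorithms must store a constant fraction of the data.

## 1 Introduction

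An incremental clustering algorithm must decide which points to keep before it knows how the data will turn out. Ackerman and Dasgupta [1] asked which cluster structures survive this handicap. Their main test case is that of *nice* clusterings [2], in which each point is nearer to all of its own cluster than to anything else. They showed that bounded memory does not suffice to identify such a clustering, but does suffice to find a *refinement* of it. In the worst case, a refinement needs exactly $2^{k-1}$ centers.

They also found a way around the exponential. If each cluster contains at least $\beta n$ of the $n$ points, a uniform sample of $\lceil\beta^{-1}\ln(k/\delta)\rceil$ points induces a refinement with probability at least $1-\delta$. For this it is even enough that each cluster have a large *core*. Their lower bounds do not address this guarantee, since one forbids extra clusters and the other permits tiny ones.

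Two questions remain. Is randomness needed to avoid the exponential? And is the factor $\log k$ just an artifact of sampling? We answer both, for both classes of clusterings. The table gives the number of stored points when $2^{-\sqrt k}\le\beta\le1/(2k)$, with $\delta=1/2$ in the randomized rows.

| Target | Algorithm | Upper bound in [1] | This paper |
|---|---|---|---|
| Large nice clusters | deterministic | $2^{k-1}$ | $\Theta(k/\beta)$ |
| Large nice clusters | randomized | $O((\log k)/\beta)$ | $\Theta((\log\log k)/\beta)$ |
| Large cores | deterministic | none | $\Theta(n)$ |
| Large cores | randomized | $O((\log k)/\beta)$ | $\Theta((\log k)/\beta)$ |

Our main result is the lower bound for nice clusterings (Theorem 3.5). A single family of instances gives it at every failure probability $\delta\le 1/2$. Suppose, for example, that every cluster has at least half the average size. Then a deterministic algorithm must store $\Omega(k^2)$ points, and even a randomized one cannot manage with $O(k)$. Two new algorithms match the bound (Theorems 4.2 and 4.7).

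For cores, the sampling bound cannot be improved. Even its leading constant is right when $\beta k\to0$ and $k/\delta\to\infty$ (Theorem 5.3), and its use of randomness is essential (Theorem 5.2).

Apart from [1], the closest work we know concerns comparison-based quantile summaries. With rank error $\varepsilon n$, their optimal size is $\Theta(\varepsilon^{-1}\log(\varepsilon n))$ deterministically [3, 5], and $\Theta(\varepsilon^{-1}\log\log(1/\delta))$ for a single randomized query [8]. These results do not settle our problem. Our data has no order, and a cluster that has dropped out of memory can reappear anywhere relative to the stored points. Our adversary, for its part, must arrange the whole stream into just $k$ nice clusters, which is why the deterministic answer does not depend on $n$. Also, our $\log\log k$ factor appears at constant failure probability. We do borrow algorithmic ideas from this literature, and credit them where they are used.

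## 2 Definitions

A data set is a finite set $\mathcal X$ of $n$ points with a symmetric distance $d$, where $d(x,y)>0$ for $x\neq y$ and $d(x,x)=0$. Our algorithms do not use the triangle inequality, and our hard instances all satisfy it. We write $\log$ for $\log_2$.

A set of centers $T\subseteq\mathcal X$ *induces* the clustering that assigns each point to its nearest center. This is a *refinement* of a clustering $\mathcal C$ if each induced cluster lies within a cluster of $\mathcal C$.

**Definition 2.1.** An *incremental algorithm with memory $\ell$* stores at most $\ell$ data points between arrivals. When a point arrives, the algorithm learns its distances to the stored points and then decides which of these points, including the new one, to keep. A discarded point cannot be recovered. At the end, the algorithm outputs some of its stored points as centers.

This is the usual oracle model for streams in general metric spaces (see [7]). It includes Algorithms 2.4, 5.2 and 5.9 of [1], but not methods that manipulate coordinates. Only points are counted. Our lower bounds therefore hold even if the algorithm knows $n$, has unlimited computation, and remembers every distance it has seen.

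An algorithm has *failure probability $\delta$* on a class of clusterings if, for every data set, every target in the class and every ordering, its centers induce a refinement of the target with probability at least $1-\delta$. The instance is fixed before the algorithm's coins are tossed.

### 2.1 Targets with large clusters

**Definition 2.2.** A set $A\subseteq S$ is *nice in $S$* if $d(x,y)<d(x,z)$ for all $x,y\in A$ and $z\in S\setminus A$. A clustering of $\mathcal X$ is *nice* if all its clusters are nice in $\mathcal X$. It is *$\beta$-balanced* if each cluster has at least $\beta n$ points.

We use the following standard facts [1, 2].

**Observation 2.3.**

(a) If $A$ is nice in $\mathcal X$, then $A\cap S$ is nice in $S$ for every $S\subseteq\mathcal X$.

(b) Two sets that are nice in $S$ are nested or disjoint.

(c) Every nonempty set that is nice in $S$ is a node of the binary single-linkage tree of $S$.

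(d) Centers that induce a refinement must meet every cluster. For a nice clustering this is also sufficient.

*Proof.* Part (a) is immediate. For (b), points $x\in A\cap B$, $y\in A\setminus B$ and $z\in B\setminus A$ would give $d(x,y)<d(x,z)<d(x,y)$. For (c), while $A$ is split among several groups, any link from $x\in A$ to the outside is longer than a link from $x$ to another group inside $A$. For (d), every center is assigned to itself, so the points of a missed cluster are grouped with points of other clusters. Sufficiency follows from the definition of niceness. ∎

By (b), the minimal nice sets of size at least $\beta n$ are disjoint. Taking one point from each, a batch algorithm refines every $\beta$-balanced nice clustering with at most $1/\beta$ centers. Any further factor is the price of working incrementally.

## 3 A lower bound for large nice clusters

Here is the idea. The stream interleaves about $1/\beta$ regions, each a binary tree of height $L$ read from left to right. If the algorithm stores far fewer than $L$ points of a region on average, then it neglects one of the $L$ time scales. At that scale, most subtrees leave memory soon after they arrive. We glue many of them into one large cluster by shrinking distances that the algorithm never saw. At the end, this cluster has no stored point.

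Two things need care. First, gluing breaks the rest of the region into a number of pieces that can be exponential in $L$, and we may use only $k$ clusters. We glue these pieces too, and show that $3L$ clusters are enough. Second, against a randomized algorithm the gluing has to be guessed in advance. A correct guess is invisible, and a counting argument lets us benefit from guessing in many regions at once.

Fix integers $L\ge11$ and $K\ge1$ and a power of two $R$ such that

$$K\le R/4,\qquad K(3L+\log R)\le k,\qquad \beta\le\frac1{4R+k}. \tag{1}$$

Let $N=2^L$ and $H=L+\log R$. The *main phase* of the stream has $N$ rounds, and round $i$ presents the points $(1,i),\dots,(R,i)$. *Region* $r$ consists of $(r,1),\dots,(r,N)$.

Place these $RN$ points in lexicographic order at the leaves of a complete binary tree of height $H$. For $x\ne y$, let $h(x,y)$ be the height of their lowest common ancestor, and put

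$$d_0(x,y)=1+\frac{h(x,y)}{H+1}.$$

The subtrees within a region correspond to the *dyadic intervals* $\{(b-1)2^j+1,\dots,b2^j\}$ of $[N]$.

**Definition 3.1.** A *pattern* is a partition of $[N]$ into dyadic intervals, called *pieces*, together with a coloring of the pieces by $\{0,\dots,3L-1\}$ in which color 0 covers at least $N/4$ elements. A *planting* assigns patterns to at most $K$ of the regions.

There are at most $2^N(3L)^N=(6L)^N$ patterns. Each planting defines an instance as follows.

- **Clusters.** In a planted region, each nonempty color class is a cluster. The class of color 0 is called *hidden*. Each maximal subtree disjoint from all planted regions is also a cluster. This makes at most $K(3L+\log R)\le k$ clusters, and at least one is not hidden.
- **Distances.** Two points of the same planted region that have the same color but lie in different pieces are at distance 1. All other pairs keep the distance $d_0$.
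- **Padding.** After the main phase come $kN/4$ more points. They are used to create new clusters until there are exactly $k$, and to add at least $N/4$ points to every non-hidden cluster, old or new. Hidden clusters get none. A padding point is at distance 1 from the rest of its cluster and at distance 2 from all other points.

**Lemma 3.2.** *Every planting defines a metric space on $n=(4R+k)N/4$ points, and its clusters form a $\beta$-balanced nice $k$-clustering.*

*Proof.* All nonzero distances lie in $[1,2]$, so the triangle inequality holds. Every cluster has at least $N/4\ge\beta n$ points. The niceness condition is clear at a padding point.

For any other point $x$, let $P$ be its piece if its region is planted, and otherwise its maximal unplanted subtree. Then $P$ is a subtree, of height $g$ say, contained in the cluster of $x$. Every point of that cluster is in $P$ or at distance 1 from $x$, so it is within $1+g/(H+1)$ of $x$. Every point $z$ of another cluster is either a padding point, or lies outside $P$ and has $d(x,z)=d_0(x,z)$. In both cases $d(x,z)\ge1+(g+1)/(H+1)$. ∎

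Run a deterministic algorithm on such an instance. Let $a_{r,i}$ be the number of points of region $r$ stored at the end of round $i$. Call region $r$ *cheap* if $\sum_i a_{r,i}\le LN/32$.

**Lemma 3.3.** *Suppose region $r$ is unplanted and cheap. Then there is a pattern which, when planted in region $r$, leaves the run on the main phase unchanged, and whose hidden cluster has no stored point at the end of that phase.*

*Proof.* We identify the point $(r,i)$ with $i$. Let $\lambda_i$ be the number of rounds at whose end $i$ is stored. Then $\sum_i\lambda_i=\sum_i a_{r,i}\le LN/32$.

*Choosing a scale.* We have

$$\sum_{j\ge0}2^j\,|\{i:\lambda_i\ge2^j\}|\le2\sum_i\lambda_i\le\frac{LN}{16}.$$

Since $L-2\ge L/2$, some $j\in\{0,\dots,L-3\}$ contributes at most $N/8$ to this sum. Cut $[N]$ into $B=N/2^j\ge8$ consecutive *blocks* of length $2^j$.

*Choosing the hidden cluster.* Exclude the following blocks:

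- those containing a point $i$ with $\lambda_i\ge2^j$;
- those in which every round $i$ has $a_{r,i}>L/4$;
- the last one.

Each rule excludes at most $B/8$ blocks: the first by the choice of $j$, the second by cheapness, and the third because $B\ge 8$. Among the remaining blocks, at least $B/4$ have indices of the same parity. Make these blocks the pieces of color 0.

A point $i$ of such a block is discarded by the end of round $i+\lambda_i$, hence by the end of the next block. That next block exists and does not have color 0. So no point of color 0 survives the main phase, and no distance between two different pieces of color 0 is ever revealed.

*Coloring the rest.* Call the maximal intervals not covered by color 0 *gaps*. Split each gap into its maximal dyadic intervals, of which there are at most $2L$. These are the remaining pieces. Say that such a piece $P$ *conflicts* with an earlier one $P'$ if some point of $P'$ is still stored when the first point of $P$ arrives. If there is no conflict, no distance between $P$ and $P'$ is revealed.

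The piece $P$ conflicts with at most $2L-1$ earlier pieces of its own gap. A conflicting piece from an earlier gap has a point that is stored throughout the block of color 0 just before the gap of $P$. In some round of that block, $a_{r,i}\le L/4$. So there are at most $L/4$ such pieces.

Thus $P$ conflicts with fewer than $3L-1$ earlier pieces. Greedy coloring from left to right with colors $1,\dots,3L-1$ gives conflicting pieces different colors.

*The run is unchanged.* Planting this pattern alters only distances between different pieces of equal color in region $r$. None of these was revealed in the original run. By induction on arrivals, the algorithm sees the same distances and makes the same decisions. ∎

We now pass to randomized algorithms.

**Theorem 3.4.** *Assume (1). If an algorithm with memory at most $RL/64$ has failure probability $\delta<1$ on $\beta$-balanced nice $k$-clusterings, then*

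$$\frac{\delta}{1-\delta}\ \ge\ \frac{K}{4\,(6L)^{2^L}}.$$

*Proof.* Let $\Omega_j$ be the set of plantings with exactly $j$ planted regions. Fix the algorithm's coins. Call a planting *safe* if each of its hidden clusters has a stored point at the end of the main phase. Hidden clusters receive no padding, so by Observation 2.3(d) the algorithm fails on every unsafe planting.

Take a safe $\omega\in\Omega_{K-1}$. In its run, $\sum_{r,i}a_{r,i}\le RLN/64$, so at least $R/2$ regions are cheap. At least $R/4$ of these are unplanted. For each such region $r$, Lemma 3.3 extends $\omega$ to a planting $\omega'\in\Omega_K$ with the same run on the main phase.

In $\omega'$, region $r$ is the *only* region whose hidden cluster has no stored point at the end of the main phase. Therefore $\omega'$ determines $r$, and hence $\omega$. It follows that

$$|\{\omega'\in\Omega_K\text{ unsafe}\}|\ \ge\ \frac R4\,|\{\omega\in\Omega_{K-1}\text{ safe}\}|.$$

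By Lemma 3.2, every planting is a legal instance. Taking expectations over the coins gives

$$\delta\,|\Omega_K|\ge\frac R4(1-\delta)\,|\Omega_{K-1}|.$$

Finally, $|\Omega_K|/|\Omega_{K-1}|$ equals $(R-K+1)/K$ times the number of patterns, so it is at most $R(6L)^N/K$. ∎

It remains to choose the parameters. We read $\log\log(k/0)$ as $\infty$.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $2^{-\sqrt k}\le\beta\le1/(2k)$, with $k\ge2$, and let $0\le\delta\le1/2$. Any incremental algorithm with failure probability $\delta$ on $\beta$-balanced nice $k$-clusterings of metric spaces has memory at least*

$$\frac c\beta\,\min\{k,\ \log\log(k/\delta)\}.$$

*For $\delta=0$, this holds throughout $2^{-k/2}\le\beta\le1/(2k)$.*

*Proof.* If $k$ is bounded then so is $1/\beta$, and the claim follows by decreasing $c$. So assume $k$ is large.

Let $R$ be the power of two with $1/(16\beta)<R\le1/(8\beta)$. Then $4R+k\le1/\beta$ and $R>k/8$. When $L\ge11$, the second condition of (1) gives $K\le k/33<R/4$. So only that second condition needs checking.

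If $\delta=0$, take $K=1$ and $L=\lfloor k/6\rfloor$. The condition holds because $\log R\le k/2$. Theorem 3.4 shows that the memory exceeds $RL/64$.

If $\delta>0$, put $Q=\log(k/\delta)\ge\log k$, and take

$$L=\left\lfloor\min\left\{\frac k6,\frac{\log Q}2\right\}\right\rfloor,\qquad K=\left\lfloor\frac k{3L+\log R}\right\rfloor.$$

Since $\log R\le\sqrt k$, we have $K\ge1$ and $K\ge\sqrt k/(8L)$. If the memory were at most $RL/64$, Theorem 3.4 would give

$$2^{Q/2}\le\frac{\sqrt k}{\delta}\le64L\,(6L)^{\sqrt Q}.$$

This is false for large $Q$, because $L\le\log Q$.

In both cases the memory exceeds $RL/64>L/(1024\beta)$. ∎

The bound also holds for arbitrarily long streams. Replace each point by $q$ consecutive copies at mutual distance $1/2$. An algorithm for the longer stream can be simulated on the original by storing a point whenever one of its copies is stored.

## 4 Algorithms that meet the lower bound

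Each term of the minimum in Theorem 3.5 is attained by an algorithm. Neither algorithm needs to know $n$, and both work for every $\beta$.

### 4.1 A deterministic algorithm needs only $4k/\beta$ centers

Like Algorithm 5.2 of [1], our method runs single linkage on the stored points. It also keeps a counter with each point. Counts move up the tree subject to a cap, in the spirit of the q-digest [10], although our tree is rebuilt at every step.

**Algorithm 4.1.** Weighted single linkage.

> Start with $T=\emptyset$. For $t=1,2,\dots$:
>
> 1. Add $x_t$ to $T$ with weight $w(x_t)=1$.
> 2. Build the single-linkage tree of $T$. Look for distinct $u,v\in T$ such that $u$ lies below the parent of $v$ and $w(u)+w(v)\le\beta t/k$.
> 3. If there is such a pair, add $w(u)$ to $w(v)$, discard $u$, and return to step 2.

**Theorem 4.2.** *Algorithm 4.1 has memory at most $4k/\beta$. For any nice $k$-clustering and any $t$, the set $T$ after $t$ arrivals meets every cluster that contains at least $\beta t$ of the first $t$ points.*

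*Proof.* Call a point *heavy* if its weight exceeds $\beta t/(2k)$, and *light* otherwise. The total weight is $t$, so there are fewer than $2k/\beta$ heavy points.

Suppose $|T|\ge2$ and no merge is possible. Then the sibling subtree of each light leaf contains only heavy points. These subtrees are disjoint for different light leaves: if one were strictly inside another, the larger would contain a light leaf. So there are no more light points than heavy ones, which proves the memory bound.

Define the *excess* $e(B)$ of a cluster $B$ to be the weight of $T\cap B$ minus the number of points of $B$ seen so far. The excesses sum to zero and are unaffected by arrivals.

The excess of $B$ increases only when some $u\notin B$ is merged into some $v\in B$. At that moment $T\cap B$ is a node of the tree, by Observation 2.3(a) and (c). It contains $v$ but not $u$, so it equals $\{v\}$. After the merge, therefore, $e(B)\le w(v)\le\beta t/k$. Hence $e(B)\le\beta t/k$ at all times.

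If $T$ misses a cluster $C$, then the number of points of $C$ seen so far is

$$-e(C)=\sum_{B\ne C}e(B)\le(k-1)\beta t/k<\beta t.\qquad∎$$

### 4.2 Randomness reduces $k$ to $\log\log k$

We now sample the stream and compress the sample as it arrives, a combination familiar from quantile summaries [4, 8]. The compression merges a point into an older neighbor in a list, as in [5, 6]. It charges losses to elapsed time, as in lossy counting [9]. Two ingredients are specific to our problem. The list must be built from distances alone, and a stronger merging test is needed because a lost cluster can return anywhere in the list.

Fix $\varepsilon\in(0,1)$ and an integer $m\ge2/\varepsilon$. Cut the time steps $1,2,\dots$ into consecutive *windows*, where a window beginning at step $a$ has length $\lceil a/m\rceil$. Call a set $G$ of steps *$t$-sparse* if

$$|G\cap(s,t]|\le\varepsilon(t-s)\quad\text{for all integers }0\le s<t.$$

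The algorithm keeps an ordered list $T$. Each $v\in T$ *owns* a set $G(v)$ of steps.

**Algorithm 4.3.** Sample and merge.

> In each window, hold the point $x$ at an independent, uniformly random position. When the window closes, at time $t$:
>
> 1. If $T$ is empty, set $T=(x)$. Otherwise find the smallest set $A\ni x$ that is nice in $T\cup\{x\}$ and for which $A\setminus\{x\}$ is a nonempty interval of the list. Insert $x$ just after this interval.
> 2. Let $G(x)$ be the window.
> 3. While there are neighbors $u,v$ in the list such that $u$ was inserted later than $v$ and $G(u)\cup G(v)$ is $t$-sparse: add $G(u)$ to $G(v)$ and discard $u$.

Step 1 is well defined, since $T\cup\{x\}$ is a candidate and the candidates are nested. Besides its points, the algorithm records the owner of each window. This takes $O(m\log n)$ integers, which Definition 2.1 does not count.

**Lemma 4.4.** *If $C$ is nice in $\mathcal X$, then $T\cap C$ is always an interval of the list, possibly empty.*

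*Proof.* Deletions preserve intervals. Consider the insertion of $x$ when $T\cap C\neq\emptyset$, and let $C'=C\cap(T\cup\{x\})$.

If $x\in C$, then $C'$ is a candidate in step 1. So $A\subseteq C'$, and $x$ is placed next to a point of $C$.

If $x\notin C$, then by Observation 2.3(b), $C'$ is contained in $A\setminus\{x\}$ or disjoint from $A$. In neither case is $x$ placed between two points of $C'$. ∎

**Lemma 4.5.** *Let $C$ be nice in $\mathcal X$, and suppose $T\cap C=\emptyset$ after the window closing at time $t$ has been processed. Then the windows so far whose sampled point lies in $C$ have total length at most $2\varepsilon t$.*

*Proof.* An *episode* starts with an insertion that makes $T\cap C$ nonempty, and ends with the deletion that next makes it empty. Suppose its first window begins at step $s+1$ and its final deletion occurs at time $e$. The intervals $(s,e]$ of different episodes are disjoint.

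Fix an episode, and call a step of $(s,e]$ a *$C$-step* if the point sampled from its window lies in $C$. It suffices to show that there are at most $2\varepsilon(e-s)$ such steps.

During the episode, every stored point outside $C$ is to the left or to the right of the interval $T\cap C$, and it never changes sides. At the final deletion, we define the sides by the position of the deleted point. Let $E$ be the current set of $C$-steps owned by points on the right. The set $E$ grows only when the rightmost point of $T\cap C$ is merged into its right neighbor. Call this an *export*.

We claim that just after an export at time $\tau$,

$$|E|\le\varepsilon(\tau-s). \tag{2}$$

We use induction on the exports. Let $v$ be the receiving point, so that $G(v)$ is now $\tau$-sparse. Steps move only from a deleted point to a neighbor. Hence no step has passed from one side of $v$ to the other since $v$ was inserted.

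If $v$ was inserted before the episode, then every $C$-step started on its left. So $E\subseteq G(v)\cap(s,\tau]$, and (2) follows from sparsity.

Otherwise, let the window of $v$ begin at step $b+1$, where $b\ge s$. The steps of $E\setminus G(v)$ are owned to the right of $v$, so they already belonged to $E$ when $v$ was inserted. All exports before that insertion occurred at times at most $b$. By induction, $|E\setminus G(v)|\le\varepsilon(b-s)$. Since a point receives steps only from points inserted later, $G(v)\subseteq(b,\tau]$. Sparsity gives $|G(v)|\le\varepsilon(\tau-b)$, and adding the two bounds proves (2).

So at most $\varepsilon(e-s)$ of the $C$-steps end the episode on the right. The same argument applies on the left, and after the final deletion every $C$-step is on one side or the other. ∎

**Lemma 4.6.** *Algorithm 4.3 has memory $O(\varepsilon^{-1}\log(\varepsilon m))$.*

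*Proof.* After the merges at time $t$, split the list into $\lfloor|T|/2\rfloor$ disjoint pairs of neighbors. No pair can be merged. So each pair owns more than $\varepsilon\lambda$ of the last $\lambda$ steps, for some $1\le\lambda\le t$ that we fix for that pair. Different pairs own disjoint sets of whole windows. Put $\lambda_0=t/(\varepsilon m)\le t/2$.

A pair with $\lambda\le\lambda_0$ owns a window that meets the last $\lfloor\lambda_0\rfloor$ steps. Windows beginning after $t/2$ have length at least $t/(2m)$, so there are at most $2/\varepsilon+1$ such windows.

The other values of $\lambda$ are covered by $\lceil\log(\varepsilon m)\rceil$ ranges of the form $(\mu,2\mu]$. A pair in such a range owns more than $\varepsilon\mu$ of the last $\lfloor2\mu\rfloor$ steps. So each range accounts for at most $2/\varepsilon$ pairs.

Apart from the list, the algorithm stores only the point held for the current window. ∎

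**Theorem 4.7.** *Let $k\ge2$ and $0<\delta\le1/2$. With $\varepsilon=\beta/6$ and $m=\lceil32\beta^{-1}\ln(k/\delta)\rceil$, Algorithm 4.3 has failure probability $\delta$ on $\beta$-balanced nice $k$-clusterings and memory $O(\beta^{-1}\log\log(k/\delta))$.*

*Proof.* The memory bound is Lemma 4.6. For a cluster $C$, let $W_C$ be the total length of the closed windows whose sampled point lies in $C$. By Lemma 4.5, the final list meets $C$ whenever $W_C>\beta n/3$.

If $n\le m$, all windows have length 1 and $W_C=|C|\ge\beta n$. Otherwise all windows have length at most $2n/m\le\beta n/4$, and at most one is unfinished. So $W_C$ is a sum of independent variables in $[0,2n/m]$, with mean $\mu\ge3\beta n/4$. By the Chernoff bound,

$$\Pr[W_C\le\beta n/3]\le\Pr[W_C\le\mu/2]\le e^{-\mu m/(16n)}\le e^{-3\beta m/64}\le\delta/k.$$

A union bound over the clusters and Observation 2.3(d) complete the proof. ∎

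Theorems 3.5, 4.2 and 4.7 together give the following.

**Theorem 4.8.** *For $k\ge2$, $2^{-\sqrt k}\le\beta\le1/(2k)$ and $0\le\delta\le1/2$, the least memory that achieves failure probability $\delta$ on $\beta$-balanced nice $k$-clusterings is*

$$\Theta\!\left(\frac1\beta\,\min\{k,\ \log\log(k/\delta)\}\right).$$

Some lower limit on $\beta$ is necessary, since $2^{k-1}$ points always suffice [1, Theorem 5.3].

## 5 Clusterings with large cores

We finish with the most general class considered in [1].

**Definition 5.1.** The *core* of a cluster $C$ is the set of $z\in C$ such that $d(x,z)<d(x,y)$ for all $x\in C$ and $y\notin C$. A clustering has *$\beta$-cores* if every core has at least $\beta n$ points.

On this class, a reservoir sample of $\ell$ points fails with probability at most $ke^{-\beta\ell}$ [1, Theorem 5.10]. We show that neither improvement of Section 4 extends to it. The reason is that a single discarded point can decide which part of a cluster is its core.

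Let $k\ge2$. The data has $k$ groups, each with $M$ *early* points and $N$ *late* points, so $n=k(M+N)$. All early points arrive before any late point. In the *base instance*, points of different groups are at distance $3/2$. Within a group, two early points are at distance 2 and all other pairs are at distance 1.

To *rig* group $r$, choose one of its early points $x_r$ and a set $Z_r$ of $\lceil\beta n\rceil$ of its late points. Then raise $d(x_r,y)$ to 2 for every late point $y$ of the group outside $Z_r$. Whichever groups are rigged, the following hold.

1. The distances form a metric, and the groups form a clustering with $\beta$-cores. Indeed, each point of $Z_r$, or each late point if the group is not rigged, is within distance 1 of its whole group.
2. If every chosen $x_r$ is discarded before the late points begin, the algorithm runs exactly as on the base instance.
3. If group $r$ is rigged and the centers miss $Z_r\cup\{x_r\}$, they do not induce a refinement. A refinement needs a center in another group, at distance $3/2$ from $x_r$. All centers in group $r$ are at distance 2 from $x_r$, so $x_r$ is assigned to another group.

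**Theorem 5.2.** *Let $k\ge2$ and $\beta\le1/(2k)$, and let $n$ be a multiple of $4k$. A deterministic algorithm that refines every $k$-clustering with $\beta$-cores on $n$ points has memory at least $n/8$.*

*Proof.* Take $M=n/(4k)$ and $N=3M$, so that $\lceil\beta n\rceil\le2M$. Run the algorithm on the base instance. Mark the points stored when the late points begin, and also the final centers.

If the memory is less than $n/8=kM/2$, some group $r$ has fewer than $M$ marked points. Rig it with $x_r$ and $Z_r$ unmarked. By facts 2 and 3, the algorithm fails. ∎

The next bound applies to the number of output centers, however many points the algorithm stores along the way.

**Theorem 5.3.** *Let $k\ge2$, $\beta<1/k$ and $0<\delta<1$. Suppose an algorithm has memory independent of $n$, outputs at most $\ell$ centers, and has failure probability $\delta$ on $k$-clusterings with $\beta$-cores. Then*

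$$\ell\ \ge\ \frac{1-\beta k}{\beta}\,\ln\frac{k(1-\delta)}{\delta}.$$

*Proof.* Let $s$ be the memory, and take $N=M^2$ with $M$ large. Rig every group, choosing all $x_r$ and $Z_r$ uniformly and independently.

Fix the algorithm's coins. Let $T$ be its output on the base instance, and let $\ell_r$ be the number of late points of group $r$ in $T$. With $q=1-\lceil\beta n\rceil/(N-\ell)$,

$$\Pr[T\cap Z_r=\emptyset]=\prod_{i=0}^{\ell_r-1}\left(1-\frac{\lceil\beta n\rceil}{N-i}\right)\ge q^{\ell_r}.$$

The run on the early points does not depend on the rigging. So the probability that some $x_r$ is still stored when the late points begin is at most $s/M$. If none is, then by facts 2 and 3 the output is $T$, and it succeeds only if $T$ meets every $Z_r$. The success probability is therefore at most

$$\frac sM+\prod_{r=1}^k(1-q^{\ell_r})\le\frac sM+\exp\Big(-\sum_rq^{\ell_r}\Big)\le\frac sM+\exp\big(-kq^{\ell/k}\big),$$

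where the last step uses convexity and $\sum_r\ell_r\le\ell$.

Average over the coins and let $M\to\infty$, so that $q\to1-\beta k$. We obtain

$$k(1-\beta k)^{\ell/k}\le\ln\frac1{1-\delta}\le\frac\delta{1-\delta}.$$

Taking logarithms and using $\ln\frac1{1-\beta k}\le\frac{\beta k}{1-\beta k}$ gives the claim. ∎

For $\delta\le1/2$, the sample size $\beta^{-1}\ln(k/\delta)$ of [1] is thus optimal up to a constant factor whenever $\beta\le1/(2k)$. It is optimal up to a factor $1+o(1)$ when $\beta k\to0$ and $k/\delta\to\infty$.
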